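\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[unicode]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sol}{{\rm Sol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp Stability Estimates for Randomly Perturbed Quadratically
Constrained Nonconvex Quadratic Programs in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} We estimate the quadratic growth modulus of a
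nonconvex quadratic program with convex quadratic constraints after Gaussian
noise is added to the linear term of the objective. In a Hilbert space, the
probability that the modulus is small is governed by an explicit effective
dimension of the quadratic form. This dimension is finite exactly for Legendre
forms, and the estimate is sharp up to an absolute constant for each form. For
$m$ constraints in $\R^n$, $2\leqslant m\leqslant n$, the worst-case factor has
the exact order $\sqrt{m\log(en/m)}$. For one constraint the worst-case
probability is computed exactly and does not depend on $n$.
\end{quote}

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space. For bounded self-adjoint operators on
$\HH$, we write $A\succeq B$ if $A-B$ is positive semidefinite. We denote by
$A_+$ the positive part of $A$, by $\|A\|_{\rm HS}$ its Hilbert--Schmidt norm,
and by $P_V$ the orthogonal projection onto a subspace $V$. We study the problem
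\begin{equation}\label{QP}
\begin{cases}
\min\ f_c(x):=\frac12\ip{x}{Tx}+\ip{c}{x}\\
\text{s.t. } g_i(x):=\frac12\ip{x}{T_ix}+\ip{c_i}{x}+\alpha_i\leqslant0,
\quad i=1,\dots,m,
\end{cases}\tag{$QP_c$}
\end{equation}
where $T$ and $T_i\succeq0$ are bounded and self-adjoint. The constraint set $F$
is assumed to be nonempty, and $0^+F$ is its recession cone. We say that $F$ has
\emph{radius at most $R$} if it lies in some closed ball of radius $R$. The
constraint system is \emph{regular} if some point satisfies all the inequalities
strictly. The solution set and the optimal value are $\Sol(c)$ and $\varphi(c)$.

The form $\ip{x}{Tx}$ is a \emph{Legendre form} if it is weakly lower
semicontinuous and if $x_k\rightharpoonup x$ together with
$\ip{x_k}{Tx_k}\to\ip{x}{Tx}$ implies $x_k\to x$. Equivalently, it is the sum of
an elliptic form and a form of finite rank \cite[Proposition 3.79]{BS}.

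For Legendre forms, Dong \cite{Dong} extended to Hilbert spaces stability
results of Lee, Tam and Yen \cite{LTY}. According to \cite{Dong}, the solution
map is continuous with respect to the data exactly when the system is regular,
the solution is unique, and
\begin{equation}\label{rec}
\ip{v}{Tv}>0\quad\text{for all } v\in0^+F\setminus\{0\}.
\end{equation}
That paper ends by asking for a verifiable condition for uniqueness. In finite
dimensions, a random perturbation of $c$ produces uniqueness almost surely. This
suggests a quantitative question. \emph{How stable is the problem after such a
perturbation, and which features of the Legendre form and of the constraints
take the place of the dimension of the space?}

We measure stability by the \emph{growth modulus} $\kappa(c)$. It is the supremum
of the numbers $\kappa\geqslant0$ for which there is $\bar x\in F$ with
\begin{equation}\label{growth}
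f_c(x)\geqslant f_c(\bar x)+\frac\kappa2\|x-\bar x\|^2\quad\text{for all }x\in F,
\end{equation}
and it is $0$ if there is no solution. For a Legendre form and a bounded $F$, the
number $1/\kappa(c)$ is, within a factor $2$, the best global Lipschitz constant
of $\Sol(\cdot)$ at $c$ (Lemma \ref{le:basic}).

Second-order conditions and quadratic growth are known to hold generically in
large classes of finite-dimensional programs \cite{SR,BDL,DIL,LP}. Those results
do not estimate the distribution of the modulus. Estimates of this kind belong to
smoothed analysis \cite{ST}. For discrete feasible sets there are the isolation
results of Beier and V\"ocking \cite{BV} and Friedlander's recent analysis of
stability radii over $0/1$ polytopes \cite{Fr}. For conic condition numbers,
B\"urgisser, Cucker and Lotz \cite{BCL} give tail bounds that are polynomial in
the dimension and in the degree of the set of ill-posed inputs.

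Let $\xi$ be a standard Gaussian vector and let $F$ have radius at most $R$. In
$\R^n$, the classical contact-set argument of Alexandrov, Bakelman and Pucci
(see \cite{CC}) yields
\[
\PP\{\kappa(c+\sigma\xi)<\varepsilon\}\leqslant\frac{\varepsilon R}{\sigma}\sqrt n .
\]
This is our starting point, and we do not claim it as new. It is void in infinite
dimensions and makes no use of the quadratic structure. We find the correct
replacement for $n$ in two situations.
\begin{itemize}
\item If $T$ is given and the constraints are arbitrary, $n$ is replaced by
$d(T-\varepsilon I)$, where
\[
d(T)=\inf_{\tau\geqslant0}\|(I-\tau T)_+\|^2_{\rm HS}.
\]
The number $d(T)$ is finite exactly for Legendre forms. For every $T$ the
estimate is sharp within a factor $11$ (Theorems \ref{th:upper} and
\ref{th:lower}).
\item If $T$ is arbitrary and there are $m$ constraints in $\R^n$, with
$2\leqslant m\leqslant n$, then $n$ is replaced by $m\log(en/m)$. This is sharp up
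to an absolute constant for all $m,n,\varepsilon,R,\sigma$. For $m=1$ the
logarithm disappears (Theorem \ref{th:few}).
\end{itemize}
To our knowledge both results are new. In the second one, the algebraic degree of
the problem \cite{NR} enters only through the square root of its logarithm. This
resembles Nazarov's bound $O(\sqrt{\log N})$ for the Gaussian perimeter of a
polytope with $N$ facets (see \cite{KOS}).

Section 2 treats the dependence on the quadratic form, and Section 3 the
dependence on the number of constraints.

\section{Stability and the Dimension of a Legendre Form}

Let $\lambda_1\leqslant\lambda_2\leqslant\cdots$ be the min--max values of $T$,
\[
\lambda_j=\inf_{\dim W=j}\ \max_{x\in W,\ \|x\|=1}\ip{x}{Tx},
\qquad j\leqslant\dim\HH .
\]
Put $\lambda_\infty=\lim_j\lambda_j$, and $\lambda_\infty=+\infty$ if
$\dim\HH<\infty$. By the min--max principle, $\lambda_\infty$ is the infimum of
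the essential spectrum, and the values $\lambda_j<\lambda_\infty$ are the
eigenvalues below it, counted with multiplicity. Hence $\ip{x}{Tx}$ is a Legendre
form if and only if $\lambda_\infty>0$.

\begin{definition}
The \emph{effective dimension} of the form $\ip{x}{Tx}$ is
\[
d(T):=\inf_{\tau\geqslant0}\sum_j(1-\tau\lambda_j)_+^2 .
\]
\end{definition}

This is the number given in the Introduction. Clearly $d(T)\leqslant\dim\HH$, and
$d(T)<\infty$ if and only if $\lambda_\infty>0$.

Two normalizations are used repeatedly. Dividing the objective and $\varepsilon$
by $\sigma$, we may take $\sigma=1$. Translating $x$, which changes only linear
and constant terms, we may center a ball containing $F$ at the origin.

We begin with three lemmas. The first collects standard facts.

\begin{lemma}\label{le:basic}
\begin{itemize}
\item[\rm(a)] For $\varepsilon>0$, the set $\{c:\kappa(c)\geqslant\varepsilon\}$
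is closed.
\item[\rm(b)] If $\bar x\in\Sol(c)$, then
$f_c(x)-f_c(\bar x)\geqslant\frac12\ip{x-\bar x}{T(x-\bar x)}$ for $x\in F$.
\item[\rm(c)] Let $F$ be bounded, $\ip{x}{Tx}$ a Legendre form, and
$\bar x\in\Sol(c)$. Let $\ell\in[0,\infty]$ be the infimum of the constants
$\ell'>0$ such that $\|x'-\bar x\|\leqslant\ell'\|c'-c\|$ for all $c'\in\HH$ and
$x'\in\Sol(c')$. Then $1/\kappa(c)\leqslant\ell\leqslant2/\kappa(c)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $c^k\to c$ and $\kappa(c^k)\geqslant\varepsilon$, with solutions $x^k$.
Adding two inequalities \eqref{growth} gives
$\varepsilon\|x^k-x^l\|\leqslant\|c^k-c^l\|$. So $x^k$ converges, and
\eqref{growth} passes to the limit.

(b) Expand $f_c$ at $\bar x$ and use $\ip{T\bar x+c}{x-\bar x}\geqslant0$, which
holds because $F$ is convex.

(c) If \eqref{growth} holds and $x'\in\Sol(c')$, then
$\frac\kappa2\|x'-\bar x\|^2\leqslant\ip{c-c'}{x'-\bar x}$. This gives the upper
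bound. Now let $\ell'>\ell$ and $w\in\HH$. The concave function
$t\mapsto\varphi(c+tw)$ has the supergradient $\ip{w}{x_t}$, where
$x_t\in\Sol(c+tw)\neq\emptyset$. Integrating over $[0,1]$, we get for $x\in F$
\[
f_c(x)+\ip wx\geqslant\varphi(c+w)\geqslant
f_c(\bar x)+\ip{w}{\bar x}-\tfrac{\ell'}2\|w\|^2 .
\]
The choice $w=(\bar x-x)/\ell'$ yields $\kappa(c)\geqslant1/\ell'$.
\end{proof}

For any function $f$ on a set $A\subset\HH$, define $\kappa(f,A)$ as in
\eqref{growth}.

\begin{lemma}\label{le:limit}
Suppose that $f$ attains its minimum on $A$, that $A\subset A^k$ and $f^k=f$ on
$A$, and that $\inf_{A^k}f^k\to\min_Af$. Then
$\limsup_k\kappa(f^k,A^k)\leqslant\kappa(f,A)$.
\end{lemma}

\begin{proof}
Let $\kappa(f^k,A^k)\geqslant\varepsilon>0$ along a subsequence, with minimizers
$x^k$. Then $f(x)-\inf_{A^k}f^k\geqslant\frac\varepsilon2\|x-x^k\|^2$ for
$x\in A$. Taking for $x$ a minimizer $\bar x$ of $f$ on $A$ shows that
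$x^k\to\bar x$. Now pass to the limit for an arbitrary $x\in A$.
\end{proof}

For random objectives, Lemma \ref{le:limit} and Fatou's lemma give
\begin{equation}\label{fatou}
\liminf_k\PP\{\kappa(f^k,A^k)<\varepsilon\}\geqslant\PP\{\kappa(f,A)<\varepsilon\}.
\end{equation}

Let $h$ be a finite convex function on a Euclidean space $V$. By Alexandrov's
theorem \cite[Theorem 13.51]{RW}, there is a $\sigma$-compact set $E\subset V$ of
full measure on which $u=\nabla h$ exists and is differentiable relative to $E$,
with a symmetric derivative $D\succeq0$. The set $E$ is a countable union of
measurable sets on which $u$ is Lipschitz, so the area formula applies
\cite[3.1.8 and 3.2.5]{Fe}. Thus, for linear maps $A_1,A_2:V\to V$ and
$\Psi(p)=A_1p+A_2u(p)$,
\begin{equation}\label{area}
\int_E|\det(A_1+A_2D(p))|\,\gamma(\Psi(p))\,dp
=\int_V\#\{p\in E:\Psi(p)=b\}\,\gamma(b)\,db ,
\end{equation}
where $\gamma$ is the standard Gaussian density. Inside expectations, $u$ and $D$
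are evaluated at $\xi$.

The next lemma is the contact-set argument in Gaussian form.

\begin{lemma}\label{le:ABP}
Let $\xi$ be a standard Gaussian vector in a finite-dimensional subspace
$V\subset\HH$, and let $\varepsilon>0$. Let $B\succeq0$ have its range in $V$ and
satisfy
\begin{equation}\label{mix}
(1-s)B+sT\succeq\varepsilon I\quad\text{for some }s\in[0,1].
\end{equation}
Suppose that the maximum
\begin{equation}\label{h}
h(p)=\max_{x\in F}\big\{\ip px-f_c(x)+\tfrac12\ip x{Bx}\big\}
\end{equation}
is attained for every $p\in V$, and that $\E\|u\|^2\leqslant R^2$. Then
\begin{align}
\PP\{\kappa(c+\xi)\geqslant\varepsilon\}
&\geqslant\exp\Big(-\E\big[\ip{\xi}{Bu}+\tfrac12\|Bu\|^2-\log\det(I+BD)\big]\Big)
\label{ABP1}\\
&\geqslant1-R\|B\|_{\rm HS}.\label{ABP2}
\end{align}
\end{lemma}

\begin{proof}
Let $p\in E$ and let $\bar x$ be a maximizer in \eqref{h}. Then
$P_V\bar x\in\partial h(p)$, so $P_V\bar x=u(p)$ and $B\bar x=Bu(p)$. Put
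$y=\Psi(p):=p+Bu(p)$. The maximality of $\bar x$ can be rewritten as
\[
f_{c-y}(x)-f_{c-y}(\bar x)\geqslant\tfrac12\ip{x-\bar x}{B(x-\bar x)},
\qquad x\in F .
\]
In particular $\bar x\in\Sol(c-y)$. Combine this inequality and Lemma
\ref{le:basic}(b) with weights $1-s$ and $s$. By \eqref{mix},
$\kappa(c-y)\geqslant\varepsilon$.

The map $\Psi$ is injective on $E$. Indeed, let $\Psi(p)=\Psi(p')$ and
$w=u(p)-u(p')$. Monotonicity of $u$ gives $0\leqslant\ip{p-p'}{w}=-\ip{Bw}{w}$,
so $Bw=0$ and $p=p'$. Also $\det(I+BD)=\det(I+B^{1/2}DB^{1/2})\geqslant1$. By the
symmetry of $\xi$ and by \eqref{area},
\[
\PP\{\kappa(c+\xi)\geqslant\varepsilon\}\geqslant\PP\{\xi\in\Psi(E)\}
=\E\big[\det(I+BD)\,e^{-\ip{\xi}{Bu}-\|Bu\|^2/2}\big].
\]
Jensen's inequality gives \eqref{ABP1}, and shows that $\log\det(I+BD)$ is
integrable. Put $a=R\|B\|_{\rm HS}$. Then $\E\ip{B\xi}{u}\leqslant a$ and
$\E\|Bu\|^2\leqslant a^2$. So \eqref{ABP2} follows from
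\begin{equation}\label{elem}
e^{-a-a^2/2}\geqslant1-a\qquad(a\geqslant0),
\end{equation}
which is clear from the power series of $-\log(1-a)$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $\ip{x}{Tx}$ be a Legendre form, let $F$ have radius at most $R$, and let
$0<\varepsilon<\theta<\lambda_\infty$. Let $\xi$ be a standard Gaussian vector in
a finite-dimensional subspace $V$ that contains the eigenvectors of $T$ with
eigenvalues below $\theta$. Then, for all $c\in\HH$ and $\sigma>0$,
\begin{equation}\label{upper}
\PP\{\kappa(c+\sigma\xi)<\varepsilon\}\leqslant\frac{\varepsilon R}{\sigma}
\Big(\sum_j\frac{(\theta-\lambda_j)_+^2}{(\theta-\varepsilon)^2}\Big)^{1/2}.
\end{equation}
The infimum of the sum over $\theta\in(\varepsilon,\lambda_\infty)$ equals
$d(T-\varepsilon I)$, and this number tends to $d(T)$ as $\varepsilon\downarrow0$.
\end{theorem}

\begin{proof}
We may assume that $\sigma=1$ and $\|x\|\leqslant R$ on $F$. Put
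$B=\frac{\varepsilon}{\theta-\varepsilon}(\theta I-T)_+$ and
$s=\varepsilon/\theta$. The range of $B$ lies in $V$, and
\[
(1-s)B+sT=\tfrac\varepsilon\theta\big((\theta I-T)_++T\big)\succeq\varepsilon I .
\]
The function maximized in \eqref{h} is weakly upper semicontinuous and $F$ is
weakly compact. So the maximum is attained, and $\|u\|\leqslant R$. Now
\eqref{upper} is \eqref{ABP2}.

With $\tau=1/(\theta-\varepsilon)$, the sum equals
$\sum_j(1-\tau(\lambda_j-\varepsilon))_+^2$, and $\tau$ ranges over
$(\tau_0,\infty)$, where $\tau_0=1/(\lambda_\infty-\varepsilon)$. For
$0\leqslant\tau<\tau_0$ this series diverges. Its value at $\tau_0$ is its limit
as $\tau\downarrow\tau_0$, by monotone convergence applied to all but finitely
many terms. Hence the infimum is $d(T-\varepsilon I)$.

The same argument shows that $d(T)$ is an infimum over $\tau>1/\lambda_\infty$.
For each such $\tau$ and small $\varepsilon$ the series is a finite sum,
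continuous in $\varepsilon$. Since $d(T-\varepsilon I)\geqslant d(T)$, the last
assertion follows.
\end{proof}

If $0<\varepsilon\leqslant\lambda_1$, then $\kappa(c)\geqslant\varepsilon$ for all
$c$, by Lemma \ref{le:basic}(b). In every other case, no quantity of smaller
order can replace the effective dimension, however the directions of the noise
are chosen.

\begin{theorem}\label{th:lower}
Let $T$ be any bounded self-adjoint operator, and let
$\varepsilon>\max\{0,\lambda_1\}$, $\sigma>0$ and $0<d<d(T-\varepsilon I)$. Let
$\xi$ be any centered Gaussian vector in $\HH$ whose covariance $Q$ satisfies
$I\succeq Q$. Then there are $R>0$, a regular system whose constraint set has
radius at most $R$, and $c\in\HH$ such that
\[
\PP\{\kappa(c+\sigma\xi)<\varepsilon\}>\frac1{11}\,\frac{\varepsilon R}{\sigma}\sqrt d .
\]
\end{theorem}

\begin{proof}
We take $\sigma=1$ and write $S=T-\varepsilon I$ and $\nu_j=\lambda_j-\varepsilon$.
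Thus $\nu_1<0$.

\emph{Step 1. There is an operator $X\succeq0$ of finite rank with
$\|X\|_{\rm HS}=1$, $\tr(SX)<0$ and $\tr X>\sqrt d$.}

Let $d_n=\min_{\tau\geqslant0}\sum_{j\leqslant n}(1-\tau\nu_j)_+^2$, attained at
$\tau_n$. If $d_n\leqslant d$ for all $n$, then the $\tau_n$ are bounded because
$\nu_1<0$, and a cluster point shows that $d(S)\leqslant d$. So we can fix $n$
with $d_n>d$ (in finite dimensions, take $n=\dim\HH$).

Put $x_j=(1-\tau_n\nu_j)_+$ for $j\leqslant n$. Optimality of $\tau_n$ gives
$\sum\nu_jx_j\leqslant0$ and $\tau_n\sum\nu_jx_j=0$. Hence
$\sum x_j=\sum x_j^2=d_n$. After a slight increase of $x_1$, we have
\[
\sum\nu_jx_j<0,\qquad \sum x_j>\sqrt d\,\Big(\sum x_j^2\Big)^{1/2}.
\]
By the spectral theorem there are orthonormal vectors $e_1,\dots,e_n$ with
$\ip{e_j}{Se_j}$ as close to $\nu_j$ as we wish. Normalizing
$\sum x_j\,e_j\otimes e_j$ gives $X$.

\emph{Step 2. A parallelotope.}
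We decompose $X$ as in \cite{SZ}. Let $W$ be the range of $X$ and $k=\dim W$. The
operator $X^{1/2}SX^{1/2}$ on $W$ has negative trace. Like every symmetric
operator on $W$, it has a constant diagonal in some orthonormal basis
$b_1,\dots,b_k$. Write $X^{1/2}b_j=\sqrt{a_j}\,v_j$ with $\|v_j\|=1$. Then
$v_1,\dots,v_k$ is a basis of $W$, and
\[
X=\sum_ja_j\,v_j\otimes v_j,\quad \ip{v_j}{Tv_j}<\varepsilon,\quad
0<a_j\leqslant1,\quad a:=\sum_ja_j>\sqrt d .
\]
Let $Z=\{\sum t_jv_j:|t_j|\leqslant a_j\}$. An edge $e$ of $Z$ is given by an
index $j=j(e)$ and signs $s_i$, $i\neq j$. Its midpoint is
$z_e=\sum_{i\neq j}s_ia_iv_i$, and its endpoints are $z_e^\pm=z_e\pm a_jv_j$. Let
$\mu_e$ be the $(k-1)$-dimensional integral of the standard Gaussian density of
$W$ over the wall
\[
\{p\in W:\ip p{v_j}=0,\ \ s_i\ip p{v_i}>0\text{ for }i\neq j\}.
\]
Let $\mathcal E$ be the set of edges having an endpoint of norm at most $3$. These
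edges lie in the ball $\|x\|\leqslant5$. We claim that
\begin{equation}\label{edges}
\sum_{e\in\mathcal E}2a_{j(e)}\mu_e\geqslant\big(\sqrt{2/\pi}-\tfrac13\big)a .
\end{equation}

Let $\zeta$ be standard Gaussian in $W$, and put
$z(p)=\sum_ja_j\operatorname{sign}\ip p{v_j}\,v_j$. Then
\[
\E\|z(\zeta)\|^2=\sum_{i,j}a_ia_j\ip{v_i}{v_j}\tfrac2\pi\arcsin\ip{v_i}{v_j}
\leqslant\sum_{i,j}a_ia_j\ip{v_i}{v_j}^2=1 ,
\]
so $\PP\{\|z(\zeta)\|>3\}\leqslant\frac19$. The variable
$\ip{\zeta}{z(\zeta)}=\sum a_j|\ip{\zeta}{v_j}|$ has mean $a\sqrt{2/\pi}$ and
$L^2$-norm at most $a$. Put $\chi(z)=z$ if $\|z\|\leqslant3$ and $\chi(z)=0$
otherwise. By the Cauchy--Schwarz inequality, $\E\ip{\zeta}{\chi(z(\zeta))}$ is at
least the right side of \eqref{edges}.

The divergence theorem, applied on each cone where $z(\cdot)$ is constant, gives
\[
\E\ip{\zeta}{\chi(z(\zeta))}
=\sum_e\ip{\chi(z_e^+)-\chi(z_e^-)}{v_{j(e)}}\,\mu_e .
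\]
The coefficient of $\mu_e$ is $0$ if $e\notin\mathcal E$, and $2a_j$ if both
endpoints have norm at most $3$. If $\|z_e^+\|\leqslant3<\|z_e^-\|$, then
$\ip{z_e}{v_j}<0$, so the coefficient $\ip{z_e^+}{v_j}$ is less than $a_j$. The
remaining case is symmetric. This proves \eqref{edges}.

\emph{Step 3. Each edge in $\mathcal E$ produces ill-conditioned problems.}
For $\rho>0$ put $R=5\rho$ and $F_0=\{x\in\rho Z:\|x\|\leqslant R\}$. Let
$C=(\|T\|+\varepsilon)a$. For $e\in\mathcal E$ and $j=j(e)$, define
\[
G_e=\{p\in W:\ |\ip{p-\rho Tz_e}{v_j}|<\varepsilon\rho a_j,\ \
s_i\ip p{v_i}>C\rho\text{ for }i\neq j\}.
\]
On $G_e$ we have $|\ip p{v_j}|<C\rho$, so these sets are disjoint. Moreover,
$\PP\{\zeta\in G_e\}/\rho\to2\varepsilon a_j\mu_e$ as $\rho\downarrow0$.

Let $p\in G_e$. On $\rho Z$, the function $f_{-p}$ decreases strictly in each
direction $s_iv_i$, $i\neq j$. Its minimizers over $\rho Z$ therefore lie on
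$\rho e$. As $\rho e\subset F_0\subset\rho Z$, the same is true over $F_0$. For
$|t|\leqslant\rho a_j$,
\[
f_{-p}(\rho z_e+tv_j)=f_{-p}(\rho z_e)-t\ip{p-\rho Tz_e}{v_j}
+\tfrac{t^2}2\ip{v_j}{Tv_j}.
\]
At a minimizer inside the edge, \eqref{growth} fails for $\kappa=\varepsilon$,
because $\ip{v_j}{Tv_j}<\varepsilon$. At an endpoint it also fails, because the
values at the two endpoints differ by less than
$\frac\varepsilon2(2\rho a_j)^2$. Thus $\kappa(f_{-p},F_0)<\varepsilon$. Since
$\frac15(\sqrt{2/\pi}-\frac13)>\frac1{11}$, \eqref{edges} shows that, for a
sufficiently small $\rho$,
\begin{equation}\label{F0}
\PP\{\kappa(f_\zeta,F_0)<\varepsilon\}>\varepsilon R\sqrt d/11 .
\end{equation}

\emph{Step 4. The given noise and regularity.}
The vector $\zeta$ has the law of $P_W\xi+\eta$, where $\eta$ is an independent
Gaussian vector in $W$. Since $F_0\subset W$, Fubini's theorem gives a value $c$
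of $\eta$ for which \eqref{F0} holds with $f_{c+\xi}$ in place of $f_\zeta$. For
$\delta>0$ let
\[
F_\delta=\{x\in\HH:\ P_Wx\in\rho Z,\ \ \|x-P_Wx\|^2\leqslant\delta^2,\ \
\|x\|^2\leqslant R^2\}.
\]
This set is defined by $2k$ linear and two convex quadratic inequalities, all
strict at $0$. It contains $F_0$, and each of its points is within $\delta$ of
$F_0$. By \eqref{fatou}, $F=F_\delta$ has the required property for small
$\delta$.
\end{proof}

\begin{remark}
If $\ip x{Tx}$ is not a Legendre form, then $\lambda_1\leqslant0$ and
$d(T-\varepsilon I)=\infty$ for every $\varepsilon>0$. So no bound
$C\varepsilon R/\sigma$ holds with $C$ independent of the constraints and of $c$.
Theorems \ref{th:upper} and \ref{th:lower} therefore characterize the Legendre
property.
\end{remark}

The effective dimension is not determined by the index of the form, as the second
of the following examples shows.

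\begin{example}
For a nonnegative Legendre form, $d(T)=\dim\ker T$. On $\ell^2$, let
$T=\operatorname{diag}(-\beta,\dots,-\beta,1,1,\dots)$, with $k$ entries
$-\beta\leqslant0$. The series defining $d(T)$ converges only for
$\tau\geqslant1$, so $d(T)=k(1+\beta)^2$. Noise in the first $k$ coordinates
gives, for $\varepsilon<1$ and any number of constraints,
\[
\PP\{\kappa(c+\sigma\xi)<\varepsilon\}\leqslant
\frac{\varepsilon R}{\sigma}\cdot\frac{(1+\beta)\sqrt k}{1-\varepsilon}.
\]
By Theorem \ref{th:lower}, the dependence on both $k$ and $\beta$ is sharp.
\end{example}

A tail bound linear in $\varepsilon$ persists for the unbounded constraint sets
considered in \cite{Dong}, and for every nondegenerate Gaussian noise.

\begin{corollary}\label{cor}
Let $\HH$ be separable, let $\ip x{Tx}$ be a Legendre form, and let \eqref{rec}
hold. Let $\xi$ be a centered Gaussian vector with injective covariance $Q$. Then
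for each $c$ there is $C<\infty$ such that
$\PP\{\kappa(c+\xi)<\varepsilon\}\leqslant C\varepsilon$ for all $\varepsilon>0$.
In particular, $\Sol(c+\xi)$ is almost surely a singleton.
\end{corollary}

\begin{proof}
There are $\mu,C_0>0$ with $\ip x{Tx}\geqslant2\mu\|x\|^2-C_0$ on $F$. Otherwise
we find $x^k\in F$ with $\ip{x^k}{Tx^k}<\|x^k\|^2/k-k$. Then $\|x^k\|\to\infty$,
and along a subsequence $v^k=x^k/\|x^k\|\rightharpoonup v\in0^+F$, with
$\limsup\ip{v^k}{Tv^k}\leqslant0$. Weak lower semicontinuity and \eqref{rec} give
$v=0$ and $\ip{v^k}{Tv^k}\to0$. The Legendre property gives $v^k\to0$, which is
impossible.

Choose $\beta,\theta>0$ and a finite-dimensional subspace $V_0$ with
$T+\beta P_{V_0}\succeq2\theta I$. The range of $Q$ is dense. Moving a basis of
$V_0$ slightly, we obtain a subspace $V$ of this range with
$T+\beta P_V\succeq\theta I$. From $\ip{Qw}{x}^2\leqslant\ip w{Qw}\ip x{Qx}$ we get
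$Q\succeq\sigma^2P_V$ for some $\sigma>0$. So $c+\xi$ has the law of
$c'+\sigma\zeta$, where $\zeta$ is standard Gaussian in $V$ and $c'$ is an
independent Gaussian vector.

For $\varepsilon<\theta$, the operator $B=\varepsilon\beta P_V/(\theta-\varepsilon)$
satisfies \eqref{mix} with $s=\varepsilon/\theta$. Let $\varepsilon\leqslant\theta/2$
be so small that $\|B\|\leqslant\mu$. Then $f_{c'-p}(x)-\frac12\ip x{Bx}$ is weakly
lower semicontinuous and coercive on $F$. Comparison with a fixed feasible point
shows that its minimizers have norm at most $C_1(1+\|c'\|+\|p\|)$, where $C_1$ does
not depend on $\varepsilon,c',p$. By \eqref{ABP2}, the conditional probability of
$\{\kappa<\varepsilon\}$ given $c'$ is at most $C_2(1+\|c'\|)\varepsilon$. Integrate
over $c'$. The remaining values of $\varepsilon$ are covered by increasing $C$.
\end{proof}

\section{Stability and the Number of Constraints}

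In this section $\HH=\R^n$ and $\xi$ is standard Gaussian in $\R^n$. For given
$\varepsilon,R,\sigma>0$, let $\Pi(m,n)$ be the supremum of
$\PP\{\kappa(c+\sigma\xi)<\varepsilon\}$ over all $T$, all $c$, and all regular
systems of $m$ convex quadratic inequalities whose constraint set has radius at
most $R$. Taking $B=\varepsilon I$ and $s=0$ in \eqref{ABP2} gives
\begin{equation}\label{sqrtn}
\Pi(m,n)\leqslant\varepsilon R\sqrt n/\sigma .
\end{equation}
This bound discards the determinant in \eqref{ABP1}. The next lemma shows that,
when the constraints are few, the determinant cancels almost all of the term
$\ip\xi{Bu}$.

Its proof bounds the Gaussian area of a linear image of the graph of $u$ by an
algebraic degree. For hypersurfaces, a bound of this type is due to Kane
\cite{Ka}. The averaging in Step 2 is the usual integral-geometric one (compare
\cite{EK}), and the count in Step 1 agrees with the degree found in \cite{NR}. Put
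\[
N=\sum_{k=0}^{\min\{m,n\}}2^k\binom mk\binom nk,\qquad L=\log N+\tfrac12\log(en).
\]

\begin{lemma}\label{le:degree}
Let the system be regular and let $\|x\|\leqslant R$ on $F$. Define $h$ by
\eqref{h} with $V=\R^n$ and $B=\varepsilon I$. Then, for every
$\tau\geqslant\varepsilon$,
\[
\E\big[\tau\ip\xi u-\log\det(I+\tau D)\big]\leqslant L+\tfrac32\tau^2R^2 .
\]
\end{lemma}

\begin{proof}
For $p\in E$ put
\[
Y(p)=\big(p-\tau u(p),\ \sqrt2\,\tau u(p)\big)\in\R^{2n},
\]
and let $J(p)$ be the $2n\times n$ derivative of $Y$. Then
\begin{equation}\label{YJ}
\|Y\|^2=\|p\|^2-2\tau\ip pu+3\tau^2\|u\|^2,\qquad J^\top J=I-2\tau D+3\tau^2D^2 .
\end{equation}

\emph{Step 1. For every $n\times2n$ matrix $A$ and almost every $b\in\R^n$, the
equation $AY(p)=b$ has at most $N$ solutions $p\in E$.}

The point $x=u(p)$ is the maximizer in \eqref{h}. By regularity it satisfies the
Karush--Kuhn--Tucker conditions. Hence there are $K\subset\{1,\dots,m\}$ and
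$\mu\in\R^K$ such that
\[
p=p_K(x,\mu):=(T-\varepsilon I)x+c+\sum_{i\in K}\mu_i(T_ix+c_i)
\]
and $(x,\mu)\in M_K$. Here $M_K$ is the set of pairs $(x,\mu)$ for which
$g_i(x)=0$, $i\in K$, and the gradients $T_ix+c_i$, $i\in K$, are linearly
independent. If it is nonempty, $M_K$ is a smooth manifold of dimension $n$, and
$k=|K|\leqslant n$.

Put $\Theta_K(x,\mu)=A\big(p_K(x,\mu)-\tau x,\sqrt2\,\tau x\big)$. By Sard's
theorem, almost every $b$ is a regular value of all the maps $\Theta_K|_{M_K}$. For
such $b$, each solution in $M_K$ of the square system
\[
g_i(x)=0\quad(i\in K),\qquad\Theta_K(x,\mu)=b
\]
has a nonsingular Jacobian, so it is isolated in $\mathbb C^{n+k}$. In the
variables $(x,\mu)$, the system has $k$ equations of bidegree at most $(2,0)$ and
$n$ equations of bidegree at most $(1,1)$. The multihomogeneous B\'ezout theorem
\cite{MS} bounds the number of its isolated solutions by the coefficient of
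$y_1^ny_2^k$ in $(2y_1)^k(y_1+y_2)^n$, which is $2^k\binom nk$. Since $(K,x,\mu)$
determines $p$, summation over $K$ proves the assertion.

\emph{Step 2. We have}
\begin{equation}\label{gaussarea}
\int_E\sqrt{\det J^\top J}\,(2\pi)^{-n/2}e^{-\|Y\|^2/2}\,dp\leqslant e^L .
\end{equation}
By Step 1 and \eqref{area}, $\int_E|\det AJ|\,\gamma(AY)\,dp\leqslant N$ for every
$A$. We average this over matrices $A$ with independent standard normal entries.

Fix $p$ and put $r=\|Y\|^2$. Multiplying the density of $A$ by $\gamma(AY)$ gives
$(2\pi)^{-n/2}(1+r)^{-n/2}$ times the density of a matrix with independent centered
Gaussian rows of covariance $\Sigma=I-YY^\top/(1+r)$. For that matrix, the mean of
$|\det AJ|$ is
\[
\sqrt{\det J^\top\Sigma J}\cdot2^{n/2}\pi^{-1/2}\,\Gamma\big(\tfrac{n+1}2\big),
\]
the second factor being the mean absolute determinant of a standard Gaussian
$n\times n$ matrix. Also $\det J^\top\Sigma J\geqslant(1+r)^{-1}\det J^\top J$. It
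suffices to check this when $J$ has orthonormal columns, and then the left side is
$1-\|J^\top Y\|^2/(1+r)$. By Fubini's theorem,
\[
\int_E\sqrt{\det J^\top J}\
\frac{\Gamma(\frac{n+1}2)}{\big(\pi(1+\|Y\|^2)\big)^{(n+1)/2}}\,dp\leqslant N .
\]
The function $e^{-r/2}(1+r)^{(n+1)/2}$ is largest at $r=n$. Together with
Stirling's bound $\Gamma(z)\geqslant\sqrt{2\pi}\,z^{z-1/2}e^{-z}$, this gives
\[
(2\pi)^{-n/2}e^{-r/2}\leqslant\sqrt{\frac{e(n+1)}2}\
\frac{\Gamma(\frac{n+1}2)}{(\pi(1+r))^{(n+1)/2}}\qquad(r\geqslant0).
\]
As $(n+1)/2\leqslant n$, we obtain \eqref{gaussarea}.

\emph{Step 3.} For $y\geqslant0$ we have
$(1-2y+3y^2)(1+y)^2=1+4y^3+3y^4\geqslant1$. Applied to the eigenvalues of $\tau D$,
this gives $\sqrt{\det J^\top J}\geqslant1/\det(I+\tau D)$. By \eqref{YJ} and
\eqref{gaussarea},
\[
\E\exp\big(\tau\ip\xi u-\tfrac32\tau^2\|u\|^2-\log\det(I+\tau D)\big)\leqslant e^L .
\]
Concavity of the logarithm gives
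\begin{equation}\label{conc}
0\leqslant\log\det(I+\tau D)\leqslant\frac\tau\varepsilon\log\det(I+\varepsilon D),
\end{equation}
so the exponent is integrable by the proof of Lemma \ref{le:ABP}. Jensen's
inequality and $\|u\|\leqslant R$ finish the proof.
\end{proof}

\begin{theorem}\label{th:few}
Put $t=\varepsilon R/\sigma$.
\begin{itemize}
\item[\rm(a)] $\Pi(1,n)=\PP\{|\xi_1|<t\}$ for every $n$.
\item[\rm(b)] Let $m\geqslant2$, $m'=\min\{m,n\}$ and $\Phi=\sqrt{m'\log(en/m')}$.
Then
\[
c_0\min\{1,t\Phi\}\leqslant\Pi(m,n)\leqslant\min\{1,4t\Phi\},
\]
where $c_0>0$ is an absolute constant.
\end{itemize}
\end{theorem}

\begin{proof}
We take $\sigma=1$ and, in the upper bounds, $\|x\|\leqslant R$ on $F$.

(a) If $T\succeq\varepsilon I$, the probability is $0$. Assume otherwise. The
operator $T_1$ is positive definite, since for $v\in\ker T_1$ one of $\pm v$
belongs to $0^+F=\{0\}$. So there is $\mu_0>0$ for which the least eigenvalue of
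$T+\mu_0T_1$ is $\varepsilon$. Let $v$ be a corresponding unit eigenvector. For
$\mu\geqslant\mu_0$, the minimizer of $f_{c+\xi}+\mu g_1$ on $\R^n$ is
\[
x(\mu)=-(T+\mu T_1)^{-1}(c+\xi+\mu c_1).
\]
As $\mu\to\infty$ it tends to the minimizer of $g_1$, where $g_1<0$. If
$x(\mu_0)\notin F$, then $g_1(x(\mu))=0$ for some $\mu>\mu_0$, and for $x\in F$
\[
f_{c+\xi}(x)\geqslant f_{c+\xi}(x)+\mu g_1(x)\geqslant
f_{c+\xi}(x(\mu))+\tfrac\varepsilon2\|x-x(\mu)\|^2 .
\]
Hence $\kappa(c+\xi)<\varepsilon$ implies $x(\mu_0)\in F$, and therefore
\[
|\ip v{c+\xi+\mu_0c_1}|=\varepsilon|\ip v{x(\mu_0)}|\leqslant\varepsilon R .
\]
This event has probability at most $\PP\{|\xi_1|<t\}$.

Conversely, let $T=0$ and $c=0$. On the segment $[-Re_1,Re_1]$, the growth modulus
of $\ip\xi x$ is $|\xi_1|/R$. Apply \eqref{fatou} to the ellipsoids
$x_1^2/R^2+\sum_{j>1}x_j^2/\delta^2\leqslant1$ with $\delta\downarrow0$.

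(b) \emph{Upper bound.} For $m\geqslant n$ use \eqref{sqrtn}. Let $m<n$, and put
$a=t\sqrt{6L}$ and $\tau=\sqrt{2L/3}/R$. We show that $\Pi(m,n)\leqslant a$. We may
assume $a<1$. Since $L\geqslant\frac12$, we then have $\varepsilon\leqslant\tau$ and
$t\leqslant a$. By \eqref{ABP1} with $B=\varepsilon I$ and $s=0$, by \eqref{conc},
and by Lemma \ref{le:degree},
\[
-\log\PP\{\kappa(c+\xi)\geqslant\varepsilon\}
\leqslant\frac\varepsilon\tau\Big(L+\frac32\tau^2R^2\Big)+\frac{t^2}2
\leqslant a+\frac{a^2}2 .
\]
Now \eqref{elem} gives $\Pi(m,n)\leqslant a$.

Since $\binom nk\leqslant(en/m)^m$ for $k\leqslant m$, we have
$N\leqslant(3en/m)^m$. Also $m\leqslant\Phi^2$ and $\log(en)\leqslant\Phi^2$. Thus
$6L\leqslant6(\frac32+\log3)\Phi^2<16\Phi^2$, and $a\leqslant4t\Phi$.

\emph{Lower bound.} Constraints $-1\leqslant0$ may be added freely, so the case
$n=1$ follows from (a). Let $n\geqslant2$.

We first construct a block with two constraints. For $1\leqslant\nu<n$ and
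$0<\delta<1$, put $s_j=\delta j/n$. Let $S_\nu\subset\R^\nu\times\R$ be defined by
\[
\sum_{j=1}^\nu(1+s_j)x_j^2-y\leqslant1,\qquad
\sum_{j=1}^\nu(1-s_j)x_j^2+y\leqslant1 .
\]
These inequalities are convex, are strict at $0$, and imply $\|x\|\leqslant1$ and
$|y|\leqslant1$. They say that the numbers
\[
w_\pm=\tfrac12\Big(1-\|x\|^2\pm\big(y-\textstyle\sum_js_jx_j^2\big)\Big)
\]
are nonnegative. Consider the probability measure with masses $x_j^2$ at $s_j$ and
$w_\pm$ at $\pm1$. Its mean is $y$, and its variance is
$\sum s_j^2x_j^2+1-\|x\|^2-y^2$. The quadratic function
\[
q(x,y)=\sum_js_j^2x_j^2-y^2+2(1-\|x\|^2)
\]
is this variance plus $1-\|x\|^2$. So $q\geqslant0$ on $S_\nu$, and its zeros there
are exactly the $2\nu$ points $(\pm e_j,s_j)$.

Let $k=\lfloor m'/2\rfloor$ and $r=R/\sqrt{2k}$. Split $z\in\R^n$ into blocks
$z^1,\dots,z^k$ of dimensions $\nu_l+1\geqslant\lfloor n/k\rfloor\geqslant2$. The set
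$F=r(S_{\nu_1}\times\dots\times S_{\nu_k})$ has radius at most $R$ and is given by a
regular system of $2k\leqslant m$ inequalities. On $F$ consider the objective
\[
M\sum_{l=1}^kq(z^l/r)+\ip\xi z ,
\]
whose constant term is irrelevant. Let $A_\delta\subset F$ be the finite set on
which all $q(z^l/r)$ vanish. By compactness, the optimal value tends to
$\min_{A_\delta}\ip\xi z$ as $M\to\infty$. So \eqref{fatou} gives
\[
\Pi(m,n)\geqslant\PP\{\kappa(\ip\xi\cdot,A_\delta)<\varepsilon\}.
\]

Let $U_l$ and $U_l'$ be the largest and the second largest of the numbers $|\xi_j|$
belonging to the $x$-coordinates of block $l$, with $U_l'=0$ if $\nu_l=1$. Almost
surely, for small $\delta$ the minimizer on $A_\delta$ uses in each block the index
of $U_l$. Compare it with the best point that uses the index of $U_l'$ in block $l$
instead; if $\nu_l=1$, reverse the sign of $x$ in that block. This gives
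$\limsup_{\delta\downarrow0}\kappa(\ip\xi\cdot,A_\delta)\leqslant(U_l-U_l')/r$ for
every $l$. By Fatou's lemma,
\[
\Pi(m,n)\geqslant\PP\{\min_l(U_l-U_l')<\varepsilon r\}.
\]

Given $U_l'=y$, the variable $U_l$ has the law of $|\xi_1|$ conditioned on
$|\xi_1|>y$. The hazard rate of $|\xi_1|$ equals
$H(y)=\E\big[|\xi_1|\ \big|\ |\xi_1|>y\big]$ and is increasing. Therefore
$\PP\{U_l-U_l'\geqslant\varepsilon r\mid U_l'\}\leqslant e^{-\varepsilon rH(U_l')}$.
The blocks are independent, so with $\Lambda=\sum_lH(U_l')$ we get
\[
\Pi(m,n)\geqslant\E\big[1-e^{-\varepsilon r\Lambda}\big].
\]
Now $H(U_l')=\E[U_l\mid U_l']$. The Gaussian Poincar\'e inequality gives
$\operatorname{Var}U_l\leqslant1$, and $(\E U_l)^2\geqslant2/\pi$. Hence
$\E H(U_l')^2\leqslant\E U_l^2\leqslant3(\E U_l)^2$, and Minkowski's inequality gives
$\E\Lambda^2\leqslant3(\E\Lambda)^2$. By the Paley--Zygmund inequality,
$\Lambda\geqslant\frac12\E\Lambda$ with probability at least $\frac1{12}$. Thus
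\[
\Pi(m,n)\geqslant\tfrac1{12}\big(1-e^{-\varepsilon r\,\E\Lambda/2}\big).
\]
Finally, $\E\Lambda=\sum_l\E U_l$, and $\E U_l$ is at least an absolute constant
times $\sqrt{\log(2\nu_l)}$. We have $2\nu_l\geqslant\max\{2,n/m'\}$ and
$k\geqslant m'/3$. So $\varepsilon r\,\E\Lambda$ is at least an absolute constant
times $t\Phi$, and the lower bound follows.
\end{proof}

\begin{example}
Take $R=1$. For a trust-region problem, Theorem \ref{th:few}(a) gives
$\kappa\geqslant0.67\,\sigma$ with probability at least $\frac12$, in every
dimension. For two constraints, the modulus that can be guaranteed with a fixed
probability close to $1$ has the exact order $\sigma/\sqrt{\log n}$. The bound
\eqref{sqrtn} would give only $\sigma/\sqrt n$ in both cases.
\end{example}

\begin{remark}
The upper bound in Theorem \ref{th:few}(b) uses convexity of the $g_i$ only to
obtain the Karush--Kuhn--Tucker conditions. It therefore holds for every compact
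set defined by $m$ arbitrary quadratic inequalities that satisfy the
Mangasarian--Fromovitz condition at each feasible point.
\end{remark}

\section{Conclusions}

We have determined, up to absolute constants, the worst-case dependence of the
stability of a randomly perturbed quadratic program on its quadratic form and on
its number of constraints. The relevant quantities are the effective dimension
$d(T)$ and $m\log(en/m)$.

Each of the two estimates is sharp when the other datum is unrestricted. Their
joint effect remains open. In particular, for a fixed Legendre form on an
infinite-dimensional space, how many constraints are needed to reach the order
$\sqrt{d(T)}$ of Theorem \ref{th:lower}?

\end{document}
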